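# A Joint Completeness Theorem for Markov Equivalence Classes of Directed Acyclic Graphs with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2007) gave orientation rules that find every edge mark shared by a Markov equivalence class of maximal ancestral graphs (MAGs). His theorem treats undetermined marks one at a time, and realizing two of them together has recently been proved NP-hard. In this paper we prove a joint form of completeness. For every nested sequence of vertex sets, a single member of the class gives each set exactly the causes that it has in all members. Consequently, all undetermined marks facing a vertex can be made arrowheads at once, and every nested disjunction of causal claims can be decided in polynomial time. Selection variables are allowed, and the proof does not use the earlier completeness theorems. We also show that invariant arrowheads can be found without iteration, that finding invariant tails is P-complete, and that Zhang's rule R8 is necessary, a question he left open.

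## 1 INTRODUCTION

A causal DAG with latent and selection variables is represented over its observed variables by a MAG (Richardson and Spirtes 2002). Independence facts determine the MAG only up to Markov equivalence, so causal inference rests on what equivalent MAGs have in common. Extending Meek (1995) and Ali et al. (2005), Zhang (2007, 2008) proved that eleven rules, R0–R10, find all the common edge marks. Claassen and Heskes (2011) derived the same marks by logical inference from minimal independence facts.

Much of the later work asks when undetermined marks can be fixed together. Complete answers are known for certain tiered knowledge (Andrews et al. 2020), for all the marks *at* given vertices (Wang, Qin and Zhou 2023), for special graphs (Venkateswaran and Perković 2024), and for any number of tails (Wang and Zhou 2026). The difficulty lies with arrowheads at different vertices. Wang and Zhou (2026) show that it is NP-hard to decide whether two such arrowheads can occur together. The closest earlier work to ours is Wang, Tao and Zhou (2024). To test candidate adjustment sets without selection bias, they grow a "block set" that keeps certain vertices from being ancestors of others.

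We show that every set of vertices has a *least* set of causes across the class, and that these least sets are attained simultaneously along any chain. Tail completeness is the case of one vertex and one of its neighbors. The hard problem of Wang and Zhou is the smallest case that is not a chain.

Section 2 gives definitions and a test for equivalence. Section 3 treats arrowheads, and section 4 proves the main theorem. Section 5 establishes its limits, and section 6 concludes.

## 2 BACKGROUND

Suppose the only independence among three variables is that of x and y given u. No edge mark is then determined. Yet in every compatible model, u causes x, y or a selection variable. Either mark at u can be an arrowhead, but they cannot both be. A theorem about single marks is silent on constraints of this kind, and section 5 shows that they can involve a constant fraction of all the variables.

### 2.1 ANCESTRAL AND ANTERIAL GRAPHS

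Graphs have a vertex set V of size n, with at most one edge between two vertices. An edge is a **line** (—), an **arrow** (→) or an **arc** (↔), and ∗ stands for either mark.

In a graph E, write u ≼_E v if u = v or there is a path u —∗ ⋯ —∗ v. Let ant_E(S) be the set of all u with u ≼_E v for some v ∈ S. The set S is **anterior** if ant_E(S) = S.

**Definition 1.** *A graph is* **anterial** *(Sadeghi 2016) if u ←∗ v implies u ⋠ v. It is* **ancestral** *if, in addition, no endpoint of a line has an arrowhead.*

Our results concern ancestral graphs, but the proofs pass through anterial ones. In an anterial graph, the mark at u on an edge uv is a tail exactly when u ≼ v. Conversely, marking edges in this way from any preorder produces an anterial graph.

A **component** is a maximal set of vertices connected by lines. All edges between a given vertex and a given component carry the same marks. For a component C, let In(C) be the set of all p with p ∗→ c for some c ∈ C.

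**Definition 2.** *A* **collider walk** *is a walk w₀ ∗→ w₁ ⋯ w_{m−1} ←∗ w_m, with m ≥ 2, whose inner edges are all lines or arcs. The two displayed arrowheads are its* **end arrowheads**. *It is a* **link** *if w₀ and w_m are distinct and non-adjacent. A link is* **minimal** *if no proper subsequence is a link with the same endpoints.*

Let Eᵃ(D) be the undirected graph on D that joins two vertices if they are adjacent in E or have a link inside D. For disjoint X, Y, Z, say that Z **separates** X and Y in E if it does so in Eᵃ(ant_E(X∪Y∪Z)). For ancestral graphs this is m-separation (Richardson and Spirtes 2002, Theorem 3.18). In particular, two sets are separated in an ancestral graph exactly when all pairs of their members are.

A graph is **maximal** if any two non-adjacent vertices are separated by some set. Equivalently, no link between x and y lies inside ant(x,y). Indeed, such a link defeats every separating set, and without one ant(x,y)∖{x,y} separates. A **MAG** is a maximal ancestral graph.

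### 2.2 MARKOV EQUIVALENCE

Two graphs are **Markov equivalent** if they have the same separations. Equivalent maximal graphs have the same adjacencies.

Let E and F be anterial graphs with the same adjacencies. Say that F **refines** E if it has every arrowhead of E. In that case u ≼_F v implies u ≼_E v. A link of F between x and y is **bad** (for E) if it lies inside ant_E(x,y).

Equivalence has been characterized by minimal collider paths for MAGs (Zhao et al. 2005), and by minimal inducing walks more generally (Meek and Sadeghi 2026). We use similar shortcut arguments to obtain a test for refinements.

**Lemma 1.** *Let F refine E.*

*(a) Let ⟨w₀,…,w_i,d⟩ be a collider walk of F with w_i ≼_E d, no segment of which is a bad link. Let h ≥ 1 be least such that w_h,…,w_i ≼_E d. Then w_{h−1} is equal or adjacent to d.*

*(b) Let π be a minimal link of F, no proper segment of which is a bad link. If both end arrowheads of π are in E, then π is a link of E.*

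*(c) If p ∗→ c₁ — ⋯ — c_k ←∗ q is a segment of a minimal link in an anterial graph, then ⟨p,c₁,…,c_k⟩ and ⟨c₁,…,c_k,q⟩ are chordless paths.*

*Proof.* (a) If h > 1, then w_{h−1} ⋠_E d, so the edge w_{h−1}w_h is not a line and must be an arc. Hence, for any h, ⟨w_{h−1},…,w_i,d⟩ is a collider walk inside ant_E(w_{h−1},d). It would be bad if it were a link.

(b) Write π = ⟨w₀,…,w_m⟩. Lines of F are lines of E, so only the inner arcs need attention. Call d a *target* if some inner arc of π appears in E as w —∗ d. Suppose there is a target, and choose a ≼_E-maximal one. Reversing π if necessary, its arc is w_iw_{i+1} with d = w_{i+1}. Take h from (a).

If d ≼_E w_{h−1}, then w_h —∗ w_{h−1} in E. For h = 1 this contradicts the hypothesis, and for h > 1 it makes w_{h−1} a target strictly above d. So d ⋠_E w_{h−1}. There is therefore an edge w_{h−1} ∗→ d, which is an arc if h > 1. Deleting w_h,…,w_i leaves a link, contrary to minimality.

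(c) A repeated vertex or a chord would give a shortcut, because all edges between a vertex and a component carry the same marks. □

**Proposition 1.** *Let F refine E. Then E and F are both maximal and are Markov equivalent if and only if F has no bad link.*

*Proof.* For necessity, let x and y be non-adjacent, and put D = ant_E(x,y). The set D∖{x,y} separates them in E, and hence in F. Since D is anterior in F, no link of F joins them inside D.

Now suppose there is no bad link. Then F is maximal. We proceed in three steps.

*Step 1: a minimal link ⟨w₀,…,w_m⟩ of F is a link of E.* If w_{m−1} ≼_E w_m, apply Lemma 1(a) with d = w_m. The endpoints are distinct and non-adjacent, so h > 1 and w_{h−1} ←∗ w_m. This gives a shortcut. So the last end arrowhead is in E, and by symmetry so is the first. Lemma 1(b) now applies.

*Step 2: a minimal link of E is a link of F.* Otherwise it has a segment c₀ ∗→ c₁ — ⋯ — c_k ←∗ c_{k+1} in which some line acquires an arrowhead in F. After a possible reversal, c_j ←∗ c_{j+1} in F for some j with 1 ≤ j < k. Take the least such j, and then the greatest l ≤ j with c_{l−1} ∗→ c_l in F. By Lemma 1(c), ⟨c_{l−1},…,c_{j+1}⟩ is a link of F. Its inner vertices lie in ant_E(c_{j+1}), so it is bad.

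Thus Eᵃ(D) = Fᵃ(D) for every D, and E is maximal.

*Step 3: let D be anterior in F but not in E. Then there is a non-empty T ⊆ ant_E(D)∖D with two properties. First, D∪T is anterior in F. Second, if distinct x, y ∈ D are connected in Fᵃ(D∪T) by a path with no inner vertex in D, then they are joined in Fᵃ(D).*

Choose u ∉ D that is ≼_F-minimal subject to having an edge u —∗ d in E with d ∈ D. In F this edge is u ←∗ d. Let T be the component of u in F, so that T ⊆ ant_E(d)∖D.

Suppose p → t in F, with t ∈ T and p ∉ D. The collider walk p → t — ⋯ — u ←∗ d lies inside ant_E(d), so p is adjacent to d. Then p —∗ d in E, contrary to the choice of u. This proves the first property.

For the second, assume x and y are non-adjacent. They have a link in F inside D∪T. This is immediate if the given path has one edge. Otherwise, follow the edge or link that leaves x until it first meets T, do the same from y, and connect the two walks by lines of T. The result is a link, because every edge between D and T has an arrowhead in T.

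Take a minimal such link ⟨w₀,…,w_m⟩ with w₀ = x. By Step 1 it is also a link of E. If it avoids T, we are done. Otherwise, cut it at its first vertex in T, and continue by lines to u and then to d. Apply Lemma 1(a) to this walk. Since T ⊆ ant_E(d), the vertex w_{h−1} comes before T.

The edge w_{h−1}w_h has an arrowhead at w_h in E, since it is either the first edge or an inner edge that is not a line. Hence d ⋠_E w_{h−1}. So w_{h−1} ∗→ d is an edge, and it is an arc if h > 1. Do the same from y and join the two walks at d. This gives a link inside D, and completes Step 3.

For X, Y, Z ⊆ D, Step 3 shows that Z separates X and Y in Fᵃ(D) exactly when it does so in Fᵃ(D∪T). Start from D = ant_F(X∪Y∪Z), and repeat until D = ant_E(X∪Y∪Z). Since Fᵃ(D) = Eᵃ(D), the two graphs have the same separations. □

### 2.3 PARTIAL ANCESTRAL GRAPHS

From now on G is a MAG, and [G] is the set of MAGs equivalent to it. A mark is **invariant** if it is the same throughout [G]. The **partial ancestral graph** (PAG) displays the invariant marks and has circles elsewhere. On an edge uv, the mark at u is said to **face** v.

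For a MAG H, put

An⁺_H(S) = ant_H(S) ∪ {endpoints of lines of H}.

These are the vertices that H declares to be causes of a member of S or of a selection variable, with each vertex counted as a cause of itself. The set is anterior in H. The mark at u on an edge uv is a tail exactly when u ∈ An⁺_H(v).

## 3 ARROWHEAD COMPLETENESS IN ONE PASS

Start with the adjacencies of G and circles everywhere. The first rule is applied once for each non-adjacent pair x, y.

**A1** Take any Z that separates x and y. Let X be the set of vertices that Z separates from y, and let Y be the set of vertices that Z separates from every member of X. Put D_{xy} = X∪Y∪Z. On every edge between u ∈ D_{xy} and v ∉ D_{xy}, put an arrowhead at v.

Let L be the graph with these arrowheads and with tails elsewhere. It plays the role of Frydenberg's (1990) largest chain graph, and is a close relative of the canonical graph of Meek and Sadeghi (2026).

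**Lemma 2.** *L is a maximal anterial graph equivalent to G, and every such graph refines L.*

*Proof.* In A1, Z separates X and Y, and no vertex can be added to either set without destroying the separation. Let F be a maximal anterial graph equivalent to G, and suppose v ∈ ant_F(D_{xy})∖D_{xy}. In Fᵃ(ant_F(D_{xy})) − Z, the vertex v is connected to at most one of X and Y, so it could be added to one of them. Hence D_{xy} is anterior in F, and F has every arrowhead of L.

The graph L is marked from the preorder "every D_{xy} containing v contains u", so it is anterial. Also ant_L(x,y) ⊆ D_{xy}. No link of G joins x and y inside D_{xy}, because Z separates X and Y. Proposition 1 finishes the proof. □

All these graphs have the same unshielded colliders, since one that is absent from L would be a bad link.

**Definition 3.** *A walk is* **taut** *if any three consecutive vertices on it are distinct and form an unshielded non-collider in G. A* **hole** *is a chordless cycle of length at least four.*

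**Lemma 3.** *The following hold for every H ∈ [G].*

**W1** *If an edge of a taut walk has an arrowhead at its later end in H, then all later edges are arrows pointing forward.*

**W2** *A hole made of lines of L is made of lines in H.*

**W3** *If C is a component of L with In(C) ≠ ∅, then no vertex of C is on a line of H.*

**W4** *L has no taut walk p ∗→ c₁ — ⋯ — c_k ←∗ q.*

*Proof.* If a ∗→ b and ⟨a,b,c⟩ is a non-collider, then b → c, because H is ancestral. This gives W1. For W2, going repeatedly around the hole is a taut walk, so any arrowhead would produce a directed cycle. For W3, a shortest path through C from In(C) to a given vertex is taut, so that vertex has an arrowhead in H. W4 follows from W1, since G refines L. □

Let F refine L, and let C be a component of F. Write Q_F(C) for the undirected graph on C ∪ In(C) that has the adjacencies of F and, in addition, makes In(C) a clique. A hole meets a clique in at most two vertices, which are then consecutive. Therefore:

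(Q) A hole of Q_F(C) either lies inside C or gives a taut walk p ∗→ c₁ — ⋯ — c_k ←∗ q in F, with k ≥ 2 and possibly p = q.

By W2–W4, Q_L(C) is chordal whenever In(C) ≠ ∅.

An ordering of an undirected graph is **perfect** if the earlier neighbors of each vertex form a clique. A chordal graph has a perfect ordering that begins with any prescribed clique, by maximum cardinality search (Tarjan and Yannakakis 1984). We use such orderings as Meek (1995) and Zhang (2007) do.

**Lemma 4.** *Let F be a maximal anterial graph equivalent to G, and let C be a component of F. Direct the lines of C along a perfect ordering of Q_F(C) that begins with In(C). The result is a maximal anterial graph equivalent to G.*

*Proof.* The result is anterial, since we have only replaced one class of a preorder by a total order. Suppose it has a link that is bad for F, and take a shortest one. As F is maximal, the link contains a new arrow. This must be an end edge, say w₀ → w₁.

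The next edge has an arrowhead at w₁. So w₀ and w₂ are both earlier neighbors of w₁, and they are equal or adjacent. Hence w₂ is an inner vertex, w₁ ↔ w₂, and w₀ ↔ w₂. Deleting w₁ gives a shorter bad link. So there is none, and Proposition 1 applies. □

This operation leaves the graphs Q of the other components unchanged, so it can be applied to several components in turn.

The second rule refers only to L.

**A2** Suppose L contains u — v and a path p ∗→ c₁ — ⋯ — c_k = u, with k ≥ 1, on which no vertex except u is equal or adjacent to v. Put an arrowhead at v on the edge uv.

**Proposition 2.** *A1 and A2 produce exactly the invariant arrowheads.*

*Proof.* A1 is sound by Lemma 2. A shortest path as in A2, extended by v, is taut, so A2 is sound by W1.

Suppose neither rule puts an arrowhead at v on uv. Apply Lemma 4 to every component C of L with In(C) ≠ ∅. The result belongs to [G]. It keeps the tail at v unless u and v lie in one such C and u precedes v. So it suffices to find an ordering of Q = Q_L(C), as in Lemma 4, with v before u.

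If v is adjacent to all of In(C), begin with In(C) and then v. Otherwise, delete v and its neighbors from Q, and let K be the connected part that contains the rest of In(C). Let N be the set of vertices outside K with a neighbor in K. Every member of N is adjacent to v, so N is a clique by chordality. Also In(C) ⊆ K∪N, and u ∉ N because A2 does not apply.

Order K∪N perfectly, beginning with In(C). Append the remaining vertices as they occur in a perfect ordering of Q − K that begins with N and then v. They have no neighbors in K, so the whole ordering is perfect, and v precedes u. □

## 4 JOINT TAIL COMPLETENESS

Our remaining rules grow sets of vertices. A set A is **closed** if it satisfies the following three conditions.

**C0** A contains every vertex on a hole made of lines of L.

**C1** Let ⟨x,u₁,…,u_k,y⟩ be a taut walk with x ∈ A. If y ∈ A, or if u_k ←∗ y in L, then u₁,…,u_k ∈ A.

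**C2** Let x ∈ A, and let u₁ ∗→ u₂ ↔ ⋯ ↔ u_k ←∗ y be a walk in L with k ≥ 2. If u_j —∗ x in L for every j, and y is neither equal nor adjacent to x, then u₁ ∈ A.

C0 and C2 adapt Zhang's R5 and R4. C1 draws on his uncovered paths and on the unbridged paths of Wang, Tao and Zhou (2024). It also resembles closure under chordless paths in undirected graphs (Farber and Jamison 1986).

Let cl(S) be the least closed set containing S. It can be computed in polynomial time, because each condition is a reachability test. For C0, ask whether two non-adjacent line-neighbors of a vertex are connected by lines that avoid the vertex and its other neighbors. For C1, search over ordered pairs of adjacent vertices. For C2, search along arcs among the neighbors of x.

There is a single tail rule.

**T** On each edge uv, put a tail at u if u ∈ cl(v).

For example, take the DAG with edges c → a → v and c → b → v. The walk ⟨v,a,c,b,v⟩ is taut, so cl(v) contains every vertex, and both edges into v receive tails.

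**Main Theorem.** *Let G be any MAG.*

*(i) Let S₁ ⊆ ⋯ ⊆ S_r be sets of vertices. Every H ∈ [G] satisfies An⁺_H(S_i) ⊇ cl(S_i) for all i. Moreover, one can construct in polynomial time a single H ∈ [G] with*

An⁺_H(S_i) = cl(S_i) *for all i.*

*(ii) A1, A2 and T produce the PAG of [G].*

*(iii) For each vertex v there is an H_v ∈ [G] in which every circle facing v is an arrowhead and every circle at v is a tail.*

Part (iii) strengthens Lemma 5 of Zhang (2007), the hardest step of his proof, which turns one chosen edge u ∘→ v into an arc. We begin with soundness.

**Lemma 5.** *For every H ∈ [G] and every S, the set B = An⁺_H(S) is closed.*

*Proof.* C0 follows from W2.

For C1, first suppose u_k ←∗ y in L. Then W1, applied backwards, makes every u_j an ancestor of x. Next suppose y ∈ B. If u_j ⋠_H x, then some edge before u_j has an arrowhead at its later end, so u_j is an ancestor of y by W1. In each case u_j ∈ B.

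For C2, we show that every u_j lies in B. Otherwise take the last u_j ∉ B. Since B is anterior, x ∗→ u_j in H. The next edge also has an arrowhead at u_j: this comes from L if j ≥ 2, and from u₂ ∈ B if j = 1. So ⟨x,u_j,…,u_k,y⟩ is a link of H that is bad for L, contrary to Proposition 1. □

For completeness, let A₁ ⊆ ⋯ ⊆ A_r be closed sets. Define M from L by putting an arrowhead at u on an edge uv whenever some A_i contains v but not u. This graph is marked from the preorder "u ≼_L v, and every A_i containing v contains u". So M is anterial, and every A_i is anterior in it.

**Lemma 6.** *M is maximal and equivalent to G.*

*Proof.* Add the arrowheads for A_r, A_{r−1},…,A₁ in that order. Let E and F be the graphs before and after the step for A = A_i. Both are anterial, and by induction E is maximal and equivalent to G. Put A_{r+1} = V. The set A_{i+1} is anterior in E, and at its vertices the marks of E are those of L. At vertices of A the same is true of F.

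Suppose F has a link that is bad for E, and let π = ⟨w₀,…,w_m⟩ be a shortest one. It is minimal. It is not a link of E, because E is maximal. By Lemma 1(b), one of its end arrowheads is new. So we may assume that

w₀ ∈ A, w₁ ∉ A, and w₁ —∗ w₀ in E.

By Lemma 1(c), every segment p ∗→ c₁ — ⋯ — c_k ←∗ q of π with k ≥ 2 is taut. If the c_j were in A, both arrowheads would be in L, contrary to W4. No line of F leaves A, so *no vertex of A is on a line of π*.

We next show, by induction along π, that *every inner vertex w_j satisfies w_j ≼_E w₀, and if w_{j−1}w_j is an inner arc, then w_j ∈ A and w_j —∗ w₀*. This is clear for j = 1, and when w_{j−1}w_j is a line.

If that edge is an inner arc, then ⟨w₀,…,w_j⟩ is a shorter collider walk inside ant_E(w₀,w_j). So w_j is equal or adjacent to w₀. If w_j = w₀, the next edge is not a line. Then either w_m is adjacent to w₀, or ⟨w_j,…,w_m⟩ is a shorter bad link, and both are impossible. If w₀ ∗→ w_j in F, then ⟨w₀,w_j,…,w_m⟩ is a shorter bad link. Hence w_j —∗ w₀ in F, which also gives w_j ∈ A. The induction is complete.

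All inner vertices therefore lie in A_{i+1}, where E and L have the same marks. Let w₁ — ⋯ — w_k be the initial run of lines on π, possibly with k = 1. There are two cases.

If k ≥ 2 or m = 2, then ⟨w₀,…,w_{k+1}⟩ is taut. Either w_{k+1} ∈ A, or the arrowhead in w_k ←∗ w_{k+1} belongs to L. So C1 gives w₁ ∈ A.

If k = 1 and m ≥ 3, the two italicized statements show successively that w₂,…,w_{m−1} lie in A, are colliders in L, and have tails towards w₀. So C2 gives w₁ ∈ A.

Both cases contradict w₁ ∉ A. Hence there is no bad link, and Proposition 1 applies. □

**Lemma 7.** *Let C be a component of M. Then Q_M(C) is chordal, unless C ⊆ A₁ and In(C) = ∅.*

*Proof.* Suppose Q_M(C) has a hole, and apply (Q).

If the hole lies inside C, then C ⊆ A₁ by C0. All arrowheads at C then belong to L, and W2 and W3 give In(C) = ∅.

Otherwise M has a taut walk p ∗→ c₁ — ⋯ — c_k ←∗ q through C. By W4 one of the two arrowheads is new, say the first. Let A be the largest A_i that is disjoint from C. Then p ∈ A, and either q ∈ A or c_k ←∗ q in L. So C1 gives c₁ ∈ A, a contradiction. □

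*Proof of the Main Theorem.* (i) The inclusions follow from Lemma 5. For equality, take A_i = cl(S_i) and form M. Leave unchanged each component C with C ⊆ A₁ and In(C) = ∅. By Lemmas 6 and 7, we can apply Lemma 4 to all the others.

In the resulting graph H no endpoint of a line has an arrowhead, so H ∈ [G]. Each A_i is anterior in H and contains S_i and all the lines. Hence An⁺_H(S_i) ⊆ A_i. Every step takes polynomial time.

(ii) Let H_v be the graph just constructed for the single set {v}. By (i), T is sound, and every mark facing v that T does not make a tail is an arrowhead in H_v. Proposition 2 accounts for the invariant arrowheads.

(iii) It remains to consider a circle at v, on an edge uv. This mark is a tail in L, and hence in M, since v ∈ A₁. It can change only if uv is a line of M in a component that we direct. In that case u ∈ cl(v), so the tail at u is invariant. Also, the component of v in L has an arrowhead, so by W3 the edge is never a line. The arrowhead at v would then be invariant, and the mark would not be a circle. □

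By (iii), n MAGs suffice to display both values of every circle. This is optimal to within one. In an undirected star, any edge can have an arrowhead at the center but no two can at once, so n − 1 MAGs are needed.

The theorem also decides disjunctions. For a set R of ordered pairs of vertices, not necessarily adjacent, put R(u) = {v : (u,v) ∈ R}. Call R **nested** if the sets R(u) are totally ordered by inclusion. Call R **valid** if every H ∈ [G] has u ∈ An⁺_H(v) for some (u,v) ∈ R.

**Corollary 1.** *A nested R is valid if and only if u ∈ cl(R(u)) for some u with R(u) ≠ ∅. This can be decided in polynomial time, and when R is not valid a counterexample can be constructed in polynomial time.*

*Proof.* Apply (i) to the chain of non-empty sets R(u). □

## 5 LIMITS OF THE CHARACTERIZATION

The nesting hypothesis cannot be dropped unless P = NP. Wang and Zhou (2026, Lemma 1 and Theorem 1) prove that it is NP-hard to decide whether two disjoint PAG edges u ∘→ v and u′ ∘→ v′ can both be arcs in one member of the class. Thus validity is coNP-hard already for R = {(u,v),(u′,v′)}.

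We next show that the iteration in cl is essential, by making it evaluate circuits. Take a set of **wires** divided into layers 0, 1, 2, …. A **gate** has inputs a, b in some layer i, possibly equal, and an output q in layer i+1. Several gates may share an output. Given a set S of wires, a gate **fires** if both its inputs are on, and a wire is **on** if it belongs to S or is the output of a gate that fires.

Build G as follows. Join wires of the same layer by arcs, and direct an arrow from each wire to every wire in a lower layer. For each gate as above, add three vertices z₁, z₂, z₃ with the edges

- z₁ ← z₂ → z₃, z₁ → a and z₃ → b;
- q → z_j, and z_j → w for every wire w below layer i, for j = 1, 2, 3.

**Lemma 8.** *G is a MAG without lines. The set cl(S) consists of the wires that are on and the vertices of the gates that fire.*

*Proof.* Give a wire in layer i the level i, and the vertices of a gate with inputs in layer i the level i + ½. Let G₀ be G with every z₁ ← z₂ → z₃ replaced by lines. The arrows of G₀ descend in level, and its arcs join wires of equal level. So both G₀ and G are anterial.

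No link of G uses an arrow z₂ → z_j, because the only other arrowhead at z_j comes from q, which is adjacent to z₂. The inner vertices of a link have a common level. Its endpoints have at least that level, with equality only for wires. So an inner vertex can be anterior to an endpoint in G₀ only by being equal to it, which is impossible for the first inner vertex. By Proposition 1, G is a MAG and G₀ is equivalent to it. By Lemma 2, every arrowhead of L occurs in G₀.

Let A be the set in the statement. The walks ⟨a,z₁,z₂,z₃,b⟩ and ⟨z₁,q,z₃⟩ are taut, so A ⊆ cl(S). It remains to show that A is closed. C0 is vacuous by W2. Note that every arrow entering A from outside ends at a wire.

Suppose C1 fails. Passing to a segment, we may assume that all inner vertices of the walk are outside A. If its first edge has an arrowhead at u₁, then W1 gives u_k → y, so y ∈ A and we may reverse the walk. Hence we may assume u₁ → x, and x is a wire. The third vertex of the walk is not adjacent to x, so it is a gate vertex.

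If u₁ is a wire, then the third vertex belongs to a gate with output u₁, and this gate does not fire. All neighbors of that vertex are equal or adjacent to u₁, so the walk ends there. Its last edge has a tail at u₁, so C1 does not apply.

If u₁ is a gate vertex, then by symmetry x = a and u₁ = z₁. The gate does not fire, so b is off. Tautness forces the walk to be an initial segment of ⟨a,z₁,z₂,z₃,b,z′⟩, where z′ belongs to a gate with output b. No vertex after a is in A. In G₀, no edge after the first has an arrowhead at its earlier end. Again C1 does not apply.

Suppose C2 fails. By the proof of Lemma 5, every u_j is a parent of x in G. Since u₁ ∉ A, the vertex x is a wire, say of level i. Then u_k has level above i, and y ∗→ u_k in G₀ gives y a level of at least i + 1. So y is adjacent to x, a contradiction. □

Take a complete binary tree of gates, with root q and set of leaves S. Then q ∈ cl(S), but q ∉ cl(S′) for every proper subset S′ of S, and n < 5|S|. So a valid disjunction can have more than n/5 terms, none of which can be omitted.

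**Theorem 2.** *Given a MAG, deciding whether an arrowhead is invariant is in nondeterministic logarithmic space (NL). Deciding whether a tail is invariant is P-complete under logarithmic space reductions, even for MAGs without lines.*

*Proof.* In A1, take Z = ant_G(x,y)∖{x,y}. Then A1 and A2 are built by a bounded nesting of reachability tests, negations and quantifiers over vertices. Such conditions are in NL (Immerman 1988).

The tail problem is in P by the Main Theorem. For hardness, we reduce from the evaluation of monotone circuits, which is P-complete (Goldschlager 1977). Let layer 0 consist of one wire v. Let layer t ≥ 1 hold copies of the circuit's inputs and of its first t − 1 internal nodes, in topological order. Feed each true input in layer 1 by a gate with inputs v, v. Copy values upward by gates with equal inputs. Realize a conjunction by one gate, and a disjunction by two copying gates with a common output.

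This construction needs only logarithmic space. Let q be the wire of the circuit's output. By Lemma 8 and the Main Theorem, the tail of q → v is invariant exactly when the output is true. □

Since NL ⊆ NC², all invariant arrowheads can be found in O(log² n) parallel time with polynomially many processors. No complete procedure for tails can run in polylogarithmic time with polynomially many processors, unless P = NC.

Finally, Zhang (2007) asked whether his rule R8 is needed. This rule orients α ∘→ γ as α → γ when α → β → γ or α —∘ β → γ.

**Proposition 3.** *R0–R10 are not complete without R8.*

*Proof.* Take the DAG with s → a ← t and a → b → c → d → g, together with arrows from s, t, a and b to g. The collider at a is unshielded, and ⟨s,a,b,c,d,g⟩ is taut. By W1, a is an ancestor of g throughout the class, so the tail of a → g is invariant.

No other rule can supply this tail. The rules are sound, so every mark they produce agrees with the DAG. R1, R7 and R9 require a neighbor of a, other than g, that is not adjacent to g, and there is none. R5 and R6 involve lines. R4 requires s, t or b to be a collider on a path, but each has at most one arrowhead. R10 requires two non-adjacent neighbors of a whose edges are not into a. After R0 the only candidates are b and g, and they are adjacent. □

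## 6 CONCLUSION

We have extended completeness from single edge marks to nested families of causal claims. The causes that a set of variables has in every member of an equivalence class are exactly its causes in one member, and one member serves a whole chain of sets. The rules use G only through its separations, so they can follow the adjacency search of the FCI algorithm when an independence oracle is given.

For causal inference, the result rules out one kind of hidden conclusion. Suppose that none of several variables is identified as a cause of an outcome or of selection. Then the independence facts cannot show that at least one of them is, because a single compatible model excludes them all. Disjunctions over several outcomes can carry further information, and Corollary 1 recovers all of it in the nested case.
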